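# Inertial Softmax Attention Has a Speed Limit: Terminal Velocities and Flocking along Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein, Maier, Li and Steidl recently derived an inertial form of softmax attention. It differs from plain momentum by a geometric correction, the Christoffel term of the softmax metric. We determine the effect of this term at large depth for a positive definite query–key matrix. Without the correction, token norms can grow exponentially. With it, every solution is global and grows at most linearly. Our main theorem classifies the asymptotic velocities of all solutions: each token either grows sublinearly, or its velocity converges to an eigenvector of the value matrix whose length, in the natural norm, is exactly one. This holds for every number of tokens, every dimension, all initial positions and velocities, and every damping of order $o(t)$, including none. No spectral gap is needed. We also give conditions under which all tokens escape and the leading eigenvector is selected, and we find the sharp polynomial alignment rate in that case.

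## 1 Introduction

This paper shows that a term introduced to accelerate attention acts, at large depth, as a normalization of the token velocities.

With shared weights, the attention layers of a transformer [15] discretize an interacting particle system in which depth plays the role of time. On $\mathbb R^d$, its solutions typically grow exponentially, and clusters become visible only after rescaling [7]. In practice, this growth is removed by layer normalization, whose dynamical effect is studied in [10].

Under a symmetry assumption, softmax attention is a gradient flow for a token-dependent Riemannian metric [4, 8]. Stein, Maier, Li and Steidl [14] replace this flow by the associated damped Newton equation, from which they derive the SympFormer architecture. The equation contains a Christoffel term that is absent from momentum architectures such as [16]. For *linear* attention, they prove finite-time blow-up of the inertial dynamics when the data commute, the initial momentum vanishes, the damping is bounded, and the value matrix has a positive eigenvalue. For *softmax* attention, they compute the Christoffel term and test it in language models, but do not study the trajectories.

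We therefore ask: *What does the geometric correction do to the tokens of a deep softmax network?*

**Main results.** We give the following answers.

**1. A speed limit.** All solutions are global and obey an explicit linear bound with optimal slope (Theorem 3.1). Within the setting of [14], all solutions are global exactly when every eigenvalue of the value matrix is positive (Example 3.2). This is the opposite of the sign that gives global existence for linear attention.

**2. Classification of terminal velocities.** Every token has an asymptotic velocity, which is zero or a unit eigenvector of the value matrix (Theorem 4.1). The escaping tokens thus split into flocks. Their speed does not depend on the damping or on the initial data.

**3. Escape, selection and depth.** For bounded damping and zero initial velocities, all tokens escape if they start far from the origin or in a suitable half-space (Theorem 4.3). In the second case they align with the leading eigenspace. Alignment is only polynomial, whereas it is exponential without the correction (Proposition 4.4). The effective depth at which the discrete layers reach a given token norm is asymptotically equal to that norm (Corollary 4.5).

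Earlier work and the origin of our tools are discussed in Section 5.

**Organization.** Section 2 introduces the particle system. Section 3 bounds positions and velocities, and Section 4 describes the long-time behavior. The proofs are collected in Appendices A–C.

## 2 Inertial Softmax Attention as a Particle System

In this section, we recall the model of [14, Sec. 6.3] and choose convenient coordinates.

**The damped Newton equation.** Let $A=A^\top$ be the invertible query–key matrix and $V$ the value matrix. As in [14], we require that $B:=VA^{-1}$ is symmetric positive definite. For tokens $x=(x_1,\dots,x_N)\in(\mathbb R^d)^N$, set

$$
\ell_{ij}:=x_i^\top Ax_j,\qquad M_{ij}:=e^{\ell_{ij}},\qquad z_i:=\sum_jM_{ij},\qquad P_{ij}:=M_{ij}/z_i .
$$

The map $\operatorname{Attn}_i(x)=\sum_jP_{ij}Vx_j$ is the negative gradient of $-\frac1{2N}\sum_iz_i$ for the metric $g_x(u,u)=\frac1N\sum_iz_i\,u_i^\top B^{-1}u_i$. For a damping $\alpha\in C([0,\infty);[0,\infty))$, the inertial equation is

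$$
\ddot x+\alpha_t\dot x=\operatorname{Attn}(x)-\Gamma^g_x(\dot x,\dot x),\tag{2.1}
$$

where $\Gamma^g$ is the Christoffel symbol of $g$. Except in Example 3.2, **we assume $A\succ0$**. Equivalently, all eigenvalues of $V$ are positive. This includes $V=I_d$ with arbitrary $A\succ0$.

**Normalized coordinates.** The substitution $x_i\mapsto B^{-1/2}x_i$ replaces both $A$ and $V$ by $B^{1/2}AB^{1/2}$, which is similar to $V$. We may therefore assume

$$
B=I_d,\qquad A=V=V^\top\ \text{ with eigenvalues }\lambda_1\ge\dots\ge\lambda_d>0 .
$$

We write $|y|$ for the Euclidean norm and $|y|_V:=(y\cdot Vy)^{1/2}$. In the original coordinates, these are the norms defined by $B^{-1}$ and by $A$. Put

$$
u_i:=\dot x_i,\qquad s_i:=|u_i|^2,\qquad p_i:=z_iu_i,\qquad w_{ij}:=1+\tfrac12(s_i+s_j).
$$

Equation (2.1) is the damped Euler–Lagrange equation of $\frac12\sum_iz_i(1+s_i)$, that is,

$$
\dot p_i+\alpha_tp_i=\sum_jM_{ij}w_{ij}Vx_j .\tag{2.2}
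$$

In terms of velocities, it reads

$$
\dot u_i+\alpha_tu_i=\sum_jP_{ij}\bigl(w_{ij}Vx_j-\dot\ell_{ij}u_i\bigr),\qquad \dot\ell_{ij}=u_i\cdot Vx_j+x_i\cdot Vu_j .\tag{2.3}
$$

**Example 2.1 (Coinciding tokens).** Let $Vv=\lambda v$ with $|v|=1$, and let $x_i(t)=r(t)v$ for all $i$. Then

$$
\ddot r+\alpha_t\dot r=\lambda r\,(1-\dot r^2).\tag{2.4}
$$

The correction contributes the factor $1-\dot r^2$, which switches off the attention force at unit speed.

## 3 A Speed Limit: Global Existence and Velocity Bounds

We first bound the positions and then the individual velocities. The proofs are in Appendix A.

**Theorem 3.1 (Speed limit).** *Every solution of (2.1) exists on $[0,\infty)$ and satisfies*

$$
\max_i|x_i(t)|_V\le\sqrt{\lambda_1}\,t+\Bigl(\max_i|x_i(0)|_V^2+2\log N+\log\max\{1,\max_is_i(0)\}\Bigr)^{1/2}.
$$

The slope is optimal, because $r(t)=t$ solves (2.4) for $\alpha=0$. The next two examples concern the sign of $A$ and the dependence on $N$.

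**Example 3.2 (Blow-up for a negative eigenvalue).** Let $\lambda<0$ in (2.4), let $r(0)=1$, and take $\dot r(0)$ large. Then $\ddot r\ge\frac12|\lambda|\dot r^2$ for as long as the solution exists in $[0,1]$. Hence it blows up before time one.

**Example 3.3 (No bound uniform in $N$).** Let $d=1$, $V=1$ and $\alpha=0$. Place $N-1$ tokens at $y$ and one at $-r$, with $(y,\dot y,r,\dot r)(0)=(1,0,0,2)$. The equations depend smoothly on $1/(N-1)$, and for $N=\infty$ they become

$$
\ddot y=y(1-\dot y^2),\qquad \ddot r=\tfrac12y(\dot r^2-\dot y^2-2)+r\dot r\dot y .
$$

Here $y\ge1$ and $0\le\dot y<1$. Thus $\ddot r\ge\frac12(\dot r^2-3)$, and $\dot r$ blows up at a finite time $T_*$. So does $r$, since $\frac{d}{dt}\log\dot r\le\frac12y\dot r+r$. By continuous dependence, $\max_{[0,T_*]}r\to\infty$ as $N\to\infty$.

Example 3.3 shows that unit speed is not a barrier for an individual token. Moreover, the masses $z_i$ can differ by factors $e^{ct^2}$, so the energy says little about the speed of a light token. The following estimate overcomes this difficulty.

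**Proposition 3.4 (Velocity bounds).** *Assume $\alpha_t=o(t)$ and fix a solution. For every $\varepsilon>0$ there is $\theta>0$ such that, for all $i$ and all sufficiently large $t$,*

$$
\theta|u_i|^2\le\frac{x_i\cdot u_i}{\sqrt{1+|x_i|^2}}+\exp\bigl(\varepsilon t^2-|x_i|_V^2\bigr).
$$

*In particular:*

1. *Every token satisfies $|u_i(t)|\le e^{o(t^2)}$.*
2. *For each $\delta>0$, on the set of times where $|x_i(t)|\ge\delta t$, the velocity $u_i$ is bounded and $x_i\cdot u_i/|x_i|\ge-o(1)$ as $t\to\infty$.*

## 4 Long-Time Behavior: Terminal Velocities and Flocking

This section contains the classification theorem, proved in Appendix B, and its consequences, proved in Appendix C.

### 4.1 Classification of Terminal Velocities

**Theorem 4.1 (Terminal velocities).** *Assume $\alpha_t=o(t)$. For every solution of (2.1) and every $i$, the limit*

$$
v_i:=\lim_{t\to\infty}x_i(t)/t
$$

*exists. Either $v_i=0$, or $v_i$ is an eigenvector of $V$ with $|v_i|=1$ and $\dot x_i(t)\to v_i$.*

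We say that token $i$ *escapes* if $v_i\neq0$. In that case, with $Vv_i=\lambda v_i$, the theorem gives

$$
t^{-2}\log P_{ij}(t)\longrightarrow-\lambda\,(1-v_i\cdot v_j).
$$

An escaping token therefore attends asymptotically only to its own flock $\{j:v_j=v_i\}$. If $V$ has simple spectrum, there are at most $2d$ such flocks.

The proof separates two time scales. Over times of order $1/t$, the velocity of a leading token relaxes to $Vx_i/|Vx_i|$. Over times of order $t$, the positions follow this normalized vector field, while the remaining tokens catch up with their leaders.

**Remark 4.2 (Sharpness).** Every unit eigenvector occurs, by (2.4). The value $v_i=0$ occurs for the middle token of $(y,0,-y)$ started at rest. The assumption on $\alpha$ cannot be relaxed to $O(t)$: for $\alpha_t=\kappa t$ with $0<\kappa<\lambda$, equation (2.4) has the solution $r(t)=\sqrt{1-\kappa/\lambda}\;t$.

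### 4.2 Escape and Selection of the Leading Eigenvector

Next, we give conditions that exclude the alternative $v_i=0$.

**Theorem 4.3 (Escape criteria).** *Assume $\alpha_t\le\bar\alpha<\infty$.*

1. *(Some token escapes) Every unbounded solution has an escaping token. If $\liminf_{t\to\infty}t\alpha_t>0$, every solution starting at rest from $x(0)\ne0$ is unbounded.*
2. *(Low temperature) For nonzero $\bar x_1,\dots,\bar x_N\in\mathbb R^d$, there is $\beta_0$ such that all tokens escape whenever they start at rest from $x_i(0)=\beta\bar x_i$ with $\beta\ge\beta_0$.*
3. *(Half-space) Let $Vf=\lambda_1f$ with $|f|=1$. If the tokens start at rest with $f\cdot x_i(0)>0$ for all $i$, then all tokens escape, $Vv_i=\lambda_1v_i$, and $f\cdot v_i>0$.*

The first item covers constant damping and the Nesterov schedule $r/(t_0+t)$. The scaling in the second item is equivalent to replacing $A$ by $\beta^2A$ at fixed $V$.

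**Proposition 4.4 (Alignment rate).** *In the setting of Theorem 4.3(3), let $\lambda_1>\lambda_2$. Then $\dot x_i\to f$ for all $i$, and*

$$
\bigl|\,x_i/|x_i|-f\,\bigr|\le t^{-1+\lambda_2/\lambda_1+o(1)} .
$$

*Equality holds if some eigenvector $e$ for $\lambda_2$ satisfies $e\cdot x_i(0)>0$ for all $i$.*

For comparison, consider the same data with constant damping and omit $\Gamma^g$. Each eigencoordinate $\eta\in\mathbb R^N$ then solves $\ddot\eta+\alpha\dot\eta=\lambda P\eta$ with a stochastic matrix $P$. It therefore lies between the scalar solutions started from $\min_i\eta_i(0)$ and $\max_i\eta_i(0)$. The same holds for the first-order flow. If $\mu_k>0$ solves $\mu_k^2+\alpha\mu_k=\lambda_k$, we obtain the following rates.

| Dynamics | Order of token norms | Bound on the angle to $f$ |
|---|---|---|
| First-order attention | $e^{\lambda_1t}$ | $O(e^{-(\lambda_1-\lambda_2)t})$ |
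| Momentum only | $e^{\mu_1t}$ | $O(e^{-(\mu_1-\mu_2)t})$ |
| Momentum with correction | $t$ | $t^{-1+\lambda_2/\lambda_1+o(1)}$ |

### 4.3 Discrete Layers and Effective Depth

In [14, Sec. 8.1], equation (2.1) is discretized with step size $h$ by

$$
u^{(k+1)}=u^{(k)}+h\bigl(\operatorname{Attn}(x^{(k)})-\alpha_{kh}u^{(k)}-\Gamma^g_{x^{(k)}}(u^{(k)},u^{(k)})\bigr),\qquad x^{(k+1)}=x^{(k)}+hu^{(k+1)} .
$$

Start this scheme from the same data as the continuous solution. Let $L_R(h)$ be the first layer with $\max_i|x_i^{(k)}|\ge R$.

**Corollary 4.5 (Threshold depth).** *Let $\alpha\in C^1$ satisfy $\alpha_t=o(t)$, and suppose that some token escapes. For every sufficiently large $R$ there is $t_R$ with*

$$
hL_R(h)=t_R+O_R(h)\quad(h\downarrow0),\qquad\text{and}\qquad \lim_{R\to\infty}t_R/R=1 .
$$

For linear attention, the corresponding crossing times converge to a finite critical depth [14, Sec. 7.3]. Softmax attention has no such depth.

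We end this section with the limits of these results. They concern (2.1), without masks, normalization layers, or the connection proxy used in the experiments of [14]. For non-escaping tokens we prove sublinear growth, not boundedness. Whether almost every initial state sends all tokens to the leading eigenspace remains open.

## 5 Related results

*Inertial attention.* The model (2.1) and the notion of threshold depth are due to [14]. The metric appears in [8], and its version for measures in [4]. Momentum without the correction is proposed in [16] and analyzed in a linearized model in [6]. We know of no earlier description of the long-time behavior of (2.1) for $A\succ0$.

*Clustering on $\mathbb R^d$.* The closest first-order results are those of Geshkovski, Letrouit, Polyanskiy and Rigollet [7], who study the rescaled tokens $e^{-tV}x_i$. For $V=I_d$ and $A\succ0$, these converge to the origin or to the boundary of a polytope. For a simple positive leading eigenvalue, they approach at most three hyperplanes. Theorem 4.1 treats tokens in all eigenspaces at once and allows arbitrary multiplicities. We take the idea of leading tokens from [7] and from the hardmax model [1]. Our invariant cones and half-spaces are analogs of the shrinking convex hull in [7].

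*Normalization and spectral selection.* Karagodin, Ge, Polyanskiy and Rigollet [10] interpret normalization layers as speed regulation and obtain polynomial clustering rates for Pre-LN and Peri-LN. In Peri-LN, unit speed is imposed by the architecture. In (2.1), it is a consequence of the dynamics. Eigenvector selection for first-order attention on the sphere is studied in [2, 11, 12].

*Methods.* Asymptotic velocities are a classical topic of $N$-body scattering [5]. Lemma A.1 uses a radial multiplier of Morawetz type [13]. Its maximum over subsets, with widely separated weights, is in the spirit of Graf's construction [9], although here the subsets separate speeds rather than positions. The passage from limiting profiles to convergence follows the pattern of Lyapunov arguments for asymptotic pseudotrajectories [3]. The proofs below do not use results from these works.

## References

[1] A. Alcalde, G. Fantuzzi, E. Zuazua. Clustering in pure-attention hardmax transformers and its role in sentiment analysis. arXiv:2407.01602.

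[2] C. Altafini. Asymptotic analysis of discrete-time self-attention dynamics in transformers. arXiv:2610.13518.

[3] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Springer, 1999.

[4] V. Castin, P. Ablin, J. A. Carrillo, G. Peyré. A unified perspective on the dynamics of deep transformers. arXiv:2501.18322.

[5] J. Dereziński, C. Gérard. *Scattering Theory of Classical and Quantum N-Particle Systems.* Springer, 1997.

[6] J. Gai, N.-C. Huang, J. Wu. Momentum streams for optimizer-inspired transformers. arXiv:2605.24425.

[7] B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. The emergence of clusters in self-attention dynamics. arXiv:2305.05465.

[8] B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. A mathematical perspective on transformers. *Bull. Amer. Math. Soc.* 62, 2025.

[9] G. M. Graf. Asymptotic completeness for N-body short-range quantum systems: a new proof. *Comm. Math. Phys.* 132, 1990.

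[10] N. Karagodin, S. Ge, Y. Polyanskiy, P. Rigollet. Normalization in attention dynamics. arXiv:2510.22026.

[11] C. Kuehn, J. Yoon. Spectral selection in symmetric self-attention dynamics. arXiv:2604.26085.

[12] C. Li, C. Altafini. Analogies between transformer layers and power method. arXiv:2605.25619.

[13] C. S. Morawetz. Time decay for the nonlinear Klein–Gordon equation. *Proc. Roy. Soc. London A* 306, 1968.

[14] V. Stein, L. Maier, W. Li, G. Steidl. SympFormer: Inertial attention blocks from damped Hamiltonian dynamics on spaces of probability measures. arXiv:2610.31600.

[15] A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

[16] A. Zimin, Y. Polyanskiy, P. Rigollet. YuriiFormer: A suite of Nesterov-accelerated transformers. arXiv:2601.23236.

## A Proofs for Section 3

The letter $c$ denotes positive constants that may change from line to line. Set

$$
K_i:=z_is_i,\qquad H_i:=z_i+K_i,\qquad \Psi_i:=x_i\cdot p_i,\qquad b_{ij}:=u_i\cdot Vx_j ,
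$$

and let $Z,K,\Psi$ be the sums of $z_i,K_i,\Psi_i$ over $i$. We often use $z_i\ge e^{|x_i|_V^2}\ge1$ and $z_i|u_i|\le H_i/2$. Since $\dot K_i=2u_i\cdot\dot p_i-s_i\dot z_i$, equation (2.2) gives

$$
\dot K_i=-2\alpha_tK_i+\sum_jM_{ij}\bigl(2b_{ij}+s_jb_{ij}-s_ib_{ji}\bigr),\tag{A.1}
$$

$$
\dot\Psi_i=-\alpha_t\Psi_i+K_i+\sum_jM_{ij}w_{ij}\ell_{ij}.\tag{A.2}
$$

Jensen's inequality yields $\sum_jM_{ij}\ell_{ij}\ge z_i\log(z_i/N)$. Also, $M_{ij}\ell_{ij}\ge-1$. Splitting $w_{ij}=\frac12(1+s_i)+\frac12(1+s_j)$, we obtain

$$
\sum_jM_{ij}w_{ij}\ell_{ij}\ge\tfrac12H_i\log(z_i/N)-\sum_j(1+s_j).\tag{A.3}
$$

**Proof of Theorem 3.1.** The cubic terms in (A.1) are antisymmetric in $(i,j)$, and $\dot Z=2\sum_{i,j}M_{ij}b_{ij}$. Hence

$$
\tfrac{d}{dt}(K-Z)=-2\alpha_tK\le0 .\tag{A.4}
$$

Thus $Y:=Z+(K(0)-Z(0))_+$ dominates both $Z$ and $K$. Since $|Vx_j|^2\le\lambda_1\ell_{jj}\le\lambda_1\log Y$ and $\sum_iz_i|u_i|\le\sqrt{ZK}$, we have

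$$
|\dot Y|\le2Y\sqrt{\lambda_1\log Y}.
$$

So $\sqrt{\log Y}$ is $\sqrt{\lambda_1}$-Lipschitz. The bounds $|x_i|_V^2\le\log Y$ and $s_i\le Y$ give global existence. The stated estimate follows from $Y(0)\le Z(0)\max\{1,\max_is_i(0)\}$ and $Z\le N^2\exp(\max_i|x_i|_V^2)$. ∎

For Proposition 3.4, we compare the kinetic energy of a group of tokens with its radial momentum. Fix $\delta\in(0,1]$ and define $0<\theta_1<\dots<\theta_{N+1}=1$ by

$$
\theta_k=\frac{\delta\lambda_d}{12\lambda_1}\,\theta_{k+1}^2 .
$$

With $\langle y\rangle:=\sqrt{1+|y|^2}$, set

$$
J_i:=\frac{x_i\cdot p_i}{\langle x_i\rangle},\qquad G_I:=\sum_{i\in I}\bigl(\theta_{|I|}K_i-J_i\bigr),\qquad G:=\max_{\emptyset\ne I\subset\{1,\dots,N\}}G_I .
$$

**Lemma A.1 (Maximum principle over groups).** *There is $c_\delta\ge1$, depending only on $\delta,N,V$, with the following property. For almost every $t$ and every $\Lambda\ge\max\{\max_j|x_j(t)|,\;c_\delta(1+\alpha_t)\}$,*

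$$
\dot G\le c_\delta(1+\alpha_t)\bigl(G_++\Lambda^2e^{\lambda_1\delta\Lambda^2}\bigr).
$$

*If in addition $\min_i|x_i(t)|\ge\delta\Lambda$, then $\dot G\le0$.*

**Proof.** The function $G$ is locally Lipschitz. At a point of differentiability, $\dot G=\dot G_I$ for any maximizing set $I$. Put $k=|I|$ and $U=1/\theta_{k+1}\ge1$. For $j\notin I$, maximality gives

$$
0\ge G_{I\cup\{j\}}-G_I\ge\theta_{k+1}K_j-J_j\ge z_j|u_j|\bigl(\theta_{k+1}|u_j|-1\bigr).
$$

Therefore $|u_j|\le U$ for all $j\notin I$.

Sum (A.1) over $i\in I$. The cubic terms with $j\in I$ cancel, so

$$
\theta_k\sum_{i\in I}\dot K_i\le\theta_k\lambda_1\sum_{i\in I}\bigl(3U^2\Lambda z_i|u_i|+U|x_i|K_i\bigr)\le\sum_{i\in I}\Bigl(\frac{\lambda_d}4\delta\Lambda z_i|u_i|+\frac{\lambda_d}8|x_i|H_i\Bigr).
$$

Since $\langle\cdot\rangle$ is convex, $\dot J_i\ge x_i\cdot\dot p_i/\langle x_i\rangle$. We apply (2.2) and (A.3), together with $\log z_i\ge\lambda_d|x_i|^2$ and $|y|^2/\langle y\rangle\ge|y|-1$. This yields

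$$
\dot J_i\ge\tfrac12\bigl(\lambda_d|x_i|-\lambda_d-\log N-\alpha_t\bigr)H_i-\sum_j(1+s_j).
$$

The last sum is at most $(1+2NU^2)\sum_{j\in I}H_j$. Consequently,

$$
\dot G\le\sum_{i\in I}\Bigl[\frac{\lambda_d}4\delta\Lambda z_i|u_i|-\frac{3\lambda_d}8|x_i|H_i+c(1+\alpha_t)H_i\Bigr],
$$

where $c$ depends only on $\delta,N,V$.

If $|x_i|\ge\delta\Lambda$, the bracket is at most $\bigl(c(1+\alpha_t)-\frac14\lambda_d\delta\Lambda\bigr)H_i$. This is nonpositive when $c_\delta$ is large, which proves the last assertion.

If $|x_i|<\delta\Lambda$, then $z_i\le Ne^{\lambda_1\delta\Lambda^2}$, and the bracket is at most $c(1+\alpha_t)(K_i+\Lambda^2z_i)$. Moreover, $G_{\{i\}}\le G$ gives $\theta_1K_i\le G+z_i|u_i|$. By Young's inequality, $K_i\le2G_+/\theta_1+z_i/\theta_1^2$. The first assertion follows. ∎

**Proof of Proposition 3.4.** By Theorem 3.1, there is $c_*$ with $|x_j|\le c_*T$ on $[0,T]$ for all $T\ge1$. Choose $\delta$ with $\lambda_1\delta c_*^2<\varepsilon$. Since $\max_{[0,T]}(1+\alpha)=o(T)$, Lemma A.1 applies on $[0,T]$ with $\Lambda=c_*T$ when $T$ is large. Gronwall's inequality gives

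$$
G(T)\le e^{o(T^2)}\bigl(G(0)_++\Lambda^2e^{\lambda_1\delta\Lambda^2}\bigr)\le e^{\varepsilon T^2}.
$$

Dividing $G_{\{i\}}\le G$ by $z_i\ge e^{|x_i|_V^2}$ proves the estimate with $\theta=\theta_1$. Item 1 follows because $\varepsilon$ is arbitrary. For item 2 with a given $\delta$, take $\varepsilon=\lambda_d\delta^2/2$. ∎

## B Proof of Theorem 4.1

Throughout this appendix, we fix a solution and assume $\alpha_t=o(t)$. We write $n(y):=Vy/|Vy|$ for $y\ne0$.

**Profiles.** For $T\ge1$, let $x^T(\sigma):=x(T\sigma)/T$. By Theorem 3.1, these curves are uniformly bounded on each interval $[0,S]$. By Proposition 3.4(2), the speed of $x_i^T$ is bounded uniformly in $T$ wherever $\sigma\le S$ and $|x_i^T(\sigma)|\ge\delta$. Hence

$$
|x_i^T(\sigma)-x_i^T(\sigma')|\le2\delta+c_{\delta,S}|\sigma-\sigma'|\qquad(\sigma,\sigma'\in[0,S]),
$$

and the family is equicontinuous. Every sequence $T_n\to\infty$ thus has a subsequence along which $x^{T_n}$ converges locally uniformly on $[0,\infty)$. We call each such limit a *profile*. Profiles vanish at $\sigma=0$.

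**Leaders and limiting velocities.** For $\xi\in(\mathbb R^d)^N$ with $\xi_i\neq0$, set

$$
\mathcal N_i(\xi):=\operatorname*{argmax}_j\ \xi_i\cdot V\xi_j .
$$

Every $j\in\mathcal N_i(\xi)$ has $\xi_j\ne0$. We call $i$ a *leader* at $\xi$ if $\mathcal N_i(\xi)=\{j:\xi_j=\xi_i\}$.

Let $\mathcal U_i(\xi)$ be the set of all limits of $u_i(t_n)$ along sequences $t_n\to\infty$ with $x(t_n)/t_n\to\xi$. This set is compact. By Proposition 3.4(2), it is bounded in terms of a lower bound for $|\xi_i|$.

**Fast limits.** Take such a sequence and put $t=t_n+\tau/t_n$. By equicontinuity, $x(t)/t_n\to\xi$ locally uniformly in $\tau\in\mathbb R$. Let $\xi_i\ne0$. For $j\notin\mathcal N_i(\xi)$ we have $P_{ij}\le e^{-ct_n^2}$, whereas $|u_j|\le e^{o(t_n^2)}$. These indices are therefore negligible in (2.3) and in

$$
\dot P_{ij}=P_{ij}\Bigl(\dot\ell_{ij}-\sum_kP_{ik}\dot\ell_{ik}\Bigr).
$$

The remaining velocities are bounded, so $u_i$ and $P_{ij}$ have bounded $\tau$-derivatives. Along a subsequence they converge locally uniformly, simultaneously for all $i$ with $\xi_i\neq0$. We keep the same letters for the limit and call it a *fast limit at $\xi$*. Since $\alpha_t/t_n\to0$, it solves

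$$
u_i'=\sum_{j\in\mathcal N_i(\xi)}P_{ij}\bigl[w_{ij}V\xi_j-(u_i\cdot V\xi_j+\xi_i\cdot Vu_j)\,u_i\bigr],\qquad\tau\in\mathbb R .\tag{B.1}
$$

Here $\sum_{j\in\mathcal N_i(\xi)}P_{ij}=1$. By Proposition 3.4(2), each $u_i$ is bounded on $\mathbb R$ and satisfies $\xi_i\cdot u_i\ge0$. Every element of $\mathcal U_i(\xi)$ equals $u_i(0)$ for some fast limit.

We will use an elementary fact about a bounded function $\varphi\in C^1(\mathbb R)$:

$$
\text{there are }\tau_m\text{ with }\varphi(\tau_m)\to\inf\varphi\ \text{ and }\ \varphi'(\tau_m)\to0 .\tag{B.2}
$$

To see this, minimize $\varphi(\tau)+\langle\tau\rangle/m$. The same holds for the supremum.

**Lemma B.1 (Cone property).** *In a fast limit at $\xi$, the vector $u_i(\tau)$ lies in the convex cone generated by $\{V\xi_j:j\in\mathcal N_i(\xi)\}$.*

**Proof.** Let $\zeta>0$ solve $\zeta'=\zeta\sum_jP_{ij}(u_i\cdot V\xi_j+\xi_i\cdot Vu_j)$. Then $(\zeta u_i)'=\zeta\sum_jP_{ij}w_{ij}V\xi_j$ lies in the cone, and

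$$
(\zeta\,\xi_i\cdot u_i)'\ge\zeta|\xi_i|_V^2 .
$$

Since $\zeta\,\xi_i\cdot u_i\ge0$, the function $\zeta$ is integrable at $-\infty$. Thus $\zeta u_i\to0$ along a sequence tending to $-\infty$. Integrating $(\zeta u_i)'$ from these times proves the claim, because the cone is closed. ∎

**Lemma B.2 (Velocities near a leader).** *Let $i$ be a leader at $\bar\xi$, and let $L=\{j:\bar\xi_j=\bar\xi_i\}$. There is $c$ such that every fast limit at a configuration $\xi$ near $\bar\xi$ satisfies*

$$
|u_j(\tau)-n(\xi_i)|\le cD\quad(j\in L,\ \tau\in\mathbb R),\qquad D:=\max_{k\in L}|\xi_k-\xi_i| .
$$

*In particular, $u_i\equiv n(\bar\xi_i)$ in every fast limit at $\bar\xi$.*

**Proof.** For $\xi$ near $\bar\xi$ and $j\in L$, we have $\mathcal N_j(\xi)\subset L$, and $u_j$ is uniformly bounded. By Lemma B.1, $u_j=a_jn(\xi_i)+O(D)$ with $a_j:=u_j\cdot n(\xi_i)\ge0$. The scalar product of (B.1) with $n(\xi_i)$ gives

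$$
\frac{a_j'}{|V\xi_i|}=1-a_j^2+\frac12\sum_{k\in L}P_{jk}(a_k-a_j)^2+O(D).
$$

Let $a_-$ and $a_+$ be the infimum and supremum of $a_j(\tau)$ over $j\in L$ and $\tau\in\mathbb R$. Applying (B.2) at the infimum yields $a_-\ge1-O(D)$. At the supremum it yields

$$
1+O(D)\ge a_+^2-\tfrac12(a_+-a_-)^2\ge a_+a_- .
$$

Hence $a_+\le1+O(D)$. ∎

**Lemma B.3 (Followers catch up).** *Let $O$ be a possibly empty set of indices such that $\xi_j$ is a unit eigenvector for each $j\in O$. Assume $|\xi_k|_V\le|\xi_j|_V$ for all $k\notin O$ and $j\in O$.*

1. *Every $j\in O$ is a leader at $\xi$.*
2. *Let $i\notin O$ satisfy $\rho:=|\xi_i|_V=\max_{k\notin O}|\xi_k|_V>0$. If $i$ is not a leader at $\xi$, then $\xi_i\cdot Vu>\rho^2$ for all $u\in\mathcal U_i(\xi)$.*

**Proof.** For $j\in O$, write $V\xi_j=\nu_j\xi_j$, so that $|\xi_j|_V^2=\nu_j$. Let $\xi_k\neq\xi_j$. If $k\in O$, then $\xi_j\cdot V\xi_k=\nu_j\,\xi_j\cdot\xi_k<\nu_j$. If $k\notin O$, the same strict inequality follows from $|\xi_k|_V\le|\xi_j|_V$. This proves item 1.

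For item 2, let $L=\{k:\xi_k=\xi_i\}$. By item 1, $L\cap O=\emptyset$. Indices $k\notin L\cup O$ satisfy $\xi_i\cdot V\xi_k<\rho^2$, so $\mathcal N_i(\xi)\subset L\cup O$. Since $i$ is not a leader, $\mathcal N_i(\xi)$ meets $O$.

Put $a=V\xi_i$ and $m=\max_ka\cdot\xi_k\ge\rho^2$. For $j\in\mathcal N_i(\xi)\cap O$, we have

$$
0<|\xi_j-\xi_i|_V^2=\nu_j-2m+\rho^2\le\nu_j-\rho^2 .
$$

Also $|a|\ge a\cdot\xi_j=m$. If equality holds, then $\xi_i=(m/\nu_j)\xi_j$ and $m^2=\nu_j\rho^2>\rho^4$. In all cases,

$$
\nu_j>\rho^2\qquad\text{and}\qquad|a|>\rho^2 .\tag{B.3}
$$

Consider a fast limit at $\xi$ and set $y_k=a\cdot u_k$. Lemma B.1 gives $y_i\ge0$. Take the scalar product of (B.1) with $a$. For an index $k\in L$, the bracket becomes

$$
w_{ik}|a|^2-(y_i+y_k)y_i\ge|a|^2-y_i^2+\tfrac12(y_k-y_i)^2 .
$$

For an index $j\in O$, Lemma B.2 gives $u_j\equiv\xi_j$. Since $\xi_j\cdot u_i\le\frac12(1+s_i)$, the bracket becomes

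$$
\tfrac12(3+s_i)\nu_jm-(\nu_j\,\xi_j\cdot u_i+m)y_i\ge m(\nu_j-y_i)+\tfrac12\nu_j(1+s_i)(m-y_i).
$$

Suppose that $\inf y_i\le\rho^2$. By (B.3), both lower bounds then have a positive lower limit along any minimizing sequence of $y_i$. So does $y_i'$, which contradicts (B.2). Therefore $y_i(0)>\rho^2$. ∎

We now transfer these statements to profiles.

**Lemma B.4 (Motion of profiles).** *Let $\xi$ be a profile, let $\sigma_0>0$, and assume $\xi_i(\sigma_0)\ne0$.*

1. *The curve $\xi_i$ is Lipschitz near $\sigma_0$. All limit points of its difference quotients at $\sigma_0$ lie in the convex hull of $\mathcal U_i(\xi(\sigma_0)/\sigma_0)$.*
2. *If $i$ is a leader at $\xi(\sigma_0)$, then $\xi_i'=n(\xi_i)$ near $\sigma_0$.*

**Proof.** Let $\bar\xi=\xi(\sigma_0)/\sigma_0$ and $\varepsilon>0$. By compactness, $u_i(t)$ is within $\varepsilon$ of $\mathcal U_i(\bar\xi)$ whenever $t$ is large and $x(t)/t$ is close enough to $\bar\xi$. Integrate this inclusion between $T_n\sigma_0$ and $T_n\sigma$, for $\sigma$ near $\sigma_0$, and let $n\to\infty$. This proves item 1.

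For item 2, let $L=\{j:\bar\xi_j=\bar\xi_i\}$ and $D(\sigma)=\max_{j\in L}|\xi_j(\sigma)-\xi_i(\sigma)|$. Item 1 and Lemma B.2 give $|\xi_j'-n(\xi_i)|\le cD$ almost everywhere near $\sigma_0$, for all $j\in L$. Hence $|D'|\le2cD$. Since $D(\sigma_0)=0$, the function $D$ vanishes near $\sigma_0$. ∎

**Proof of Theorem 4.1.** Let $R_1(t)\ge\dots\ge R_N(t)$ be the numbers $|x_i(t)|_V$ in decreasing order. Consider the following assertion, which is trivial for $k=0$.

> $(\mathrm H_k)$ The ratios $R_1(t)/t,\dots,R_k(t)/t$ converge. Every profile has a set $O$ of $k$ indices such that $\xi_j(\sigma)=\sigma v_j$ for $j\in O$, with unit eigenvectors $v_j$. Moreover, $|\xi_i(\sigma)|_V\le|\xi_j(\sigma)|_V$ for all $i\notin O$, $j\in O$ and $\sigma\ge0$.

At this stage, $O$ and $v_j$ may depend on the profile. Assume $(\mathrm H_k)$ with $k<N$. In Steps 1–3 we show that either $R_{k+1}(t)/t\to0$ or $(\mathrm H_{k+1})$ holds. For a profile obtained along $T_n$, put

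$$
R(\sigma):=\max_{i\notin O}|\xi_i(\sigma)|_V=\lim_nR_{k+1}(T_n\sigma)/T_n .
$$

*Step 1: Local maxima occur only at eigenvectors.* Let $\kappa>0$, and suppose that $R(\sigma)-\kappa\sigma$ has a nonnegative local maximum at $\sigma_0>0$. Let $i\notin O$ attain $R(\sigma_0)$. We claim that $i$ is a leader at $\xi(\sigma_0)$ and that $V\xi_i(\sigma_0)=\kappa^2\xi_i(\sigma_0)$.

Set $r=|\xi_i|_V$. Then $r(\sigma)-\kappa\sigma$ also has a local maximum at $\sigma_0$. Suppose that $i$ is not a leader. By Lemmas B.3 and B.4(1), the lower right derivative of $r$ at $\sigma_0$ then exceeds $R(\sigma_0)/\sigma_0\ge\kappa$, which is impossible.

Thus $i$ is a leader, and $\xi_i'=n(\xi_i)$ near $\sigma_0$. With $m_q=\xi_i\cdot V^q\xi_i$, we have $m_q'=2m_{q+1}/\sqrt{m_2}$. It follows that

$$
r'=\sqrt{m_2/m_1},\qquad\bigl((r')^2\bigr)'=\frac{2(m_1m_3-m_2^2)}{m_1^2\sqrt{m_2}} .
$$

At $\sigma_0$ we have $r'=\kappa$ and $r''\le0$. Hence equality holds in the Cauchy–Schwarz inequality $m_2^2\le m_1m_3$. So $\xi_i(\sigma_0)$ is an eigenvector with eigenvalue $m_2/m_1=\kappa^2$.

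*Step 2: The ratio $R_{k+1}(t)/t$ converges.* Otherwise, choose $\kappa'<\kappa$ strictly between its lower and upper limits, such that $\kappa^2$ is not an eigenvalue of $V$. There are intervals $[T_n,T_n']$ with $T_n\to\infty$ on which the ratio starts at $\kappa$, ends at $\kappa'$, and never exceeds $\kappa$. Pass to a profile along $T_n$. Equicontinuity gives $\liminf T_n'/T_n>1$. Hence $R(1)=\kappa$, and $R(\sigma)\le\kappa\sigma$ on some interval $[1,1+\varepsilon]$.

Since $R(0)=0$, the maximum of $R(\sigma)-\kappa\sigma$ over $[0,1+\varepsilon]$ is nonnegative and is attained in $(0,1]$. By Step 1, $\kappa^2$ is an eigenvalue, a contradiction.

*Step 3: Completion of the induction.* Let $\kappa=\lim R_{k+1}(t)/t$, and suppose $\kappa>0$. Every profile then has $R(\sigma)=\kappa\sigma$, so Step 1 applies at every $\sigma_0>0$.

Choose $i\notin O$ attaining $R(1)$. Then $v=\xi_i(1)$ satisfies $Vv=\kappa^2v$ and $|v|_V=\kappa$, so $|v|=1$. The set $\{\sigma>0:\xi_i(\sigma)=\sigma v\}$ is nonempty and closed in $(0,\infty)$. It is also open, by Step 1, Lemma B.4(2) and uniqueness for $\xi_i'=n(\xi_i)$. Adding $i$ to $O$ proves $(\mathrm H_{k+1})$.

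The induction shows that all ratios $R_k(t)/t$ converge. The accumulation points of $|x_i(t)|_V/t$ then form a connected subset of a finite set, so this ratio converges too.

Let $v=\lim x(t_n)/t_n$ be any accumulation point of $x(t)/t$. It is the value at $\sigma=1$ of a profile, so each $v_j$ is zero or a unit eigenvector. Lemmas B.3(1) and B.2 give

$$
u_j(t_n)\to v_j\qquad\text{whenever }v_j\ne0 .\tag{B.4}
$$

*Step 4: The accumulation point is unique.* Suppose that $x(t)/t$ does not converge to $v$. For small $\varepsilon>0$ and large $n$, there is a first time $t_n'>t_n$ at which $\max_j|x_j(t)/t-v_j|=\varepsilon$. The tokens with $v_j\neq0$ are leaders at $v$. If $\varepsilon$ is small enough, it follows that

$$
P_{jk}(t)\le e^{-ct^2}\quad\text{on }[t_n,t_n']\qquad\text{whenever }v_j\neq0\text{ and }v_k\ne v_j .\tag{B.5}
$$

Along a subsequence, $x(t_n')/t_n'\to v'$, with $v_i'\ne v_i$ for some $i$. Since $|v_i'|_V=|v_i|_V$, both vectors are unit eigenvectors for the same eigenvalue $\lambda$. The vector $f=v_i-v_i'$ satisfies $Vf=\lambda f$ and $f\cdot v_i>0>f\cdot v_i'$.

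Let $L=\{j:v_j=v_i\}$. By (B.4), at time $t_n$ we have $f\cdot x_j>1$ and $f\cdot p_j>0$ for all $j\in L$. As long as these inequalities hold within $[t_n,t_n']$, equation (2.2), estimate (B.5) and Proposition 3.4(1) give

$$
f\cdot(\dot p_j+\alpha_tp_j)=\lambda z_j\sum_kP_{jk}w_{jk}\,f\cdot x_k\ge\lambda z_j\bigl(1-o(1)\bigr)>0\qquad(j\in L).
$$

For large $n$, both inequalities therefore persist up to $t_n'$. This contradicts $f\cdot v_i'<0$.

Thus $x(t)/t\to v$, and (B.4) gives convergence of the velocities of the escaping tokens. ∎

## C Proofs for Subsections 4.2 and 4.3

**Proof of Theorem 4.3.** *Item 1.* Sum (A.2) over $i$, and use the symmetry of $M_{ij}\ell_{ij}$ and Jensen's inequality. This gives

$$
\dot\Psi\ge Z\log(Z/N^2)-K\log N-\bar\alpha|\Psi| .\tag{C.1}
$$

By (A.4), $K\le cZ$. Hence $|\Psi|\le c_1Z\sqrt{\log Z}$ for some $c_1\ge1$. So there is $Z_*\ge3$ such that $\dot\Psi\ge\frac12Z\log Z$ whenever $Z\ge Z_*$. This applies in particular when $|\Psi|\ge\Psi_*:=c_1Z_*\sqrt{\log Z_*}$, so $\Psi$ is bounded below.

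Suppose that $\Psi\le\Psi_*$ for all times. Then the intervals on which $Z\ge Z_*$ have bounded length. The Lipschitz estimate in the proof of Theorem 3.1 shows that the solution is bounded.

For an unbounded solution, $\Psi$ therefore exceeds $\Psi_*$ at some time, and it stays above $\Psi_*$. From then on,

$$
\dot\Psi\ge c\,\Psi\sqrt{\log Z}\ge c\,\Psi\sqrt{\log\Psi}.
$$

Thus $\log Z\ge ct^2$ for large $t$, and some token escapes.

Now let the solution start at rest from $x(0)\neq0$. Since $\sum_{i,j}\ell_{ij}=|\sum_ix_i|_V^2\ge0$ and $e^\ell>1+\ell$ for $\ell\neq0$, we have $Z(0)>N^2$. By (A.4), $Z\ge Z(0)$.

Suppose that the solution is bounded. Then $K$ and $\Psi$ are bounded, and $|\Psi|\le c\sqrt K$. Inequality (C.1) yields $\dot\Psi\ge c_2-cK$ with $c_2>0$. Hence there is $T$ with $\int_t^{t+T}K\ge1$ for all $t$. If $\liminf t\alpha_t>0$, this gives $\int_0^\infty\alpha_tK\,dt=\infty$, which contradicts (A.4).

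*Item 2.* Let $\beta\ge1$. By Theorem 3.1, $|x_j(t)|\le\Lambda(t):=c_*(\beta+t)$, with $c_*$ independent of $\beta$. Set

$$
\delta:=\min\Bigl\{1,\ \frac{\min_i|\bar x_i|}{4c_*},\ \frac{\lambda_d}{4096\,\lambda_1c_*^2}\Bigr\}.
$$

Suppose that $\min_i|x_i|\ge\delta\Lambda$ on $[0,T]$, which is true for $T=0$. We show that $\min_i|x_i|\ge2\delta\Lambda$ on $[0,T]$ once $\beta$ exceeds a threshold independent of $T$. By continuity, the bound then holds for all times, and all tokens escape.

Since $G(0)=0$, Lemma A.1 gives $G\le0$ on $[0,T]$ for large $\beta$. Thus $\theta_1K_i\le J_i$, so $\Psi_i\ge0$ and $|u_i|\le1/\theta_1$. In particular, $|x_i|$ is nondecreasing. For $t\le\beta$, we obtain $|x_i|\ge\beta|\bar x_i|\ge2\delta\Lambda$.

Next, $\log z_i\ge\lambda_d\beta^2|\bar x_i|^2$ is large throughout $[0,T]$. For large $\beta$, the function $\Phi:=2+\Psi_i$ therefore satisfies

$$
\Phi\le H_i\sqrt{\lambda_d^{-1}\log z_i}\le z_i^2 .
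$$

Combining this with (A.2) and (A.3) gives

$$
\dot\Phi\ge\tfrac14H_i\log z_i\ge\tfrac14\sqrt{\lambda_d/2}\;\Phi\sqrt{\log\Phi}.
$$

Integration yields $\log z_i\ge\frac12\log\Phi\ge\lambda_dt^2/256$. On the other hand, $\log z_i\le\log N+\lambda_1|x_i|\Lambda\le2\lambda_1|x_i|\Lambda$. For $t\ge\beta$ we have $t\ge\Lambda/(2c_*)$, and so

$$
|x_i|\ge\frac{\lambda_d\Lambda}{2048\,\lambda_1c_*^2}\ge2\delta\Lambda .
$$

*Item 3.* Choose $\kappa>0$ such that all $x_i(0)$ lie in the closed convex cone $\mathcal C=\{y:f\cdot y\ge\kappa|y|\}$. This cone is invariant under $V$. Regard $z_i$, $M_{ij}$ and $w_{ij}$ as given positive functions of time. Then

$$
x_i(t)=x_i(0)+\int_0^t\frac{p_i}{z_i}\,dr,\qquad p_i(t)=\int_0^te^{-\int_r^t\alpha}\sum_jM_{ij}w_{ij}Vx_j\,dr
$$

is a linear system whose Picard iteration preserves $\mathcal C$. Hence $x_i,u_i\in\mathcal C$. The functions $y_i=f\cdot x_i$ are nondecreasing and bounded below by some $y_*>0$. By Young's inequality,

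$$
\dot\ell_{ij}\,\dot y_i\le\lambda_1\Bigl(\kappa^{-2}y_j\dot y_i^2+\frac{s_jy_j}2+\frac{|x_i|^2}{2y_j}\dot y_i^2\Bigr).
$$

If $|x_j|_V\ge\frac12|x_i|_V$, then $|x_i|^2/y_j\le cy_j$. Otherwise $P_{ij}\le e^{-|x_i|_V^2/2}$, so $P_{ij}|x_i|^2/y_j\le c$. With $\bar y_i=\sum_jP_{ij}y_j\ge y_*$, equation (2.3) now gives

$$
\ddot y_i\ge\lambda_1\bar y_i\,(1-c\,\dot y_i^2)-\bar\alpha\dot y_i .
$$

The right-hand side is at least $\lambda_1y_*/2$ whenever $\dot y_i$ is sufficiently small. Hence $\liminf\dot y_i>0$, and so $f\cdot v_i>0$. By Theorem 4.1, $v_i$ is an eigenvector. It is not orthogonal to $f$, so its eigenvalue is $\lambda_1$. ∎

**Proof of Proposition 4.4.** Since $\lambda_1$ is simple, Theorems 4.1 and 4.3(3) give $u_i\to f$. Let $e$ be an eigenvector with eigenvalue $\lambda<\lambda_1$, and put $\eta_i=e\cdot x_i$. By (2.3),

$$
\ddot\eta_i+\gamma_i\dot\eta_i=\lambda\sum_jP_{ij}w_{ij}\eta_j,\qquad\gamma_i=(2\lambda_1+o(1))\,t,\qquad w_{ij}\to2 .
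$$

As a linear system in $(\eta,\dot\eta)$, this has nonnegative off-diagonal coefficients, so it obeys the comparison principle. For large $t$, the function $t^b$ is a supersolution if $b>\lambda/\lambda_1$ and a subsolution if $0<b<\lambda/\lambda_1$. Comparison with large multiples of supersolutions gives $|\eta_i|\le t^{\lambda/\lambda_1+o(1)}$.

If all $\eta_i(0)$ are positive, then $\eta_i>0$ and $\dot\eta_i>0$ for $t>0$. Comparison with small multiples of subsolutions then gives the matching lower bound. Since $|x_i|\sim t$, both assertions follow. ∎

**Proof of Corollary 4.5.** By Theorem 4.1, for large $t$ the maximum $r(t)=\max_i|x_i(t)|$ is attained only by escaping tokens. These satisfy $\frac d{dt}|x_i|\to1$. Thus $r(t)/t\to1$, and $r$ eventually increases with slope at least $\frac12$. Every sufficiently large level $R$ is reached at a unique time $t_R$, and $t_R/R\to1$.

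On bounded sets, one step of the scheme differs from an explicit Euler step for $(x,u)$ by $O(h^2)$. The vector field is $C^1$, so the discrete Gronwall inequality gives an error $O_R(h)$ on $[0,t_R+1]$. Together with the slope bound, this places the first discrete crossing within $O_R(h)$ of $t_R$. ∎
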